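# Majority Vote on Sparse Erdős–Rényi Graphs: Logarithmic Stabilization for Almost Every Initial Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Color each node of a graph black with probability $p$ and white otherwise, independently, and let all nodes repeatedly and simultaneously adopt the majority color of their neighbors. Out and Zehmakan record the conjecture that this process stabilizes in poly-logarithmically many rounds in expectation. In their experiments it is slowest at the phase transitions of the final black fraction.

We study the Erdős–Rényi graph of any fixed average degree $c>0$. Let $f(p)$ be the final black density on the Poisson Galton–Watson tree of mean $c$. We prove that at every $p\in(0,1)$ where $f$ does not have infinite slope, the stabilization time is $\Theta(\log n)$, with high probability and in expectation. In particular, the logarithmic bound holds on an open set of densities of full measure. For all but countably many $p$, the final black fraction converges to its value on the tree. The results also hold for the $(\psi_1,\psi_2)$-majority model with $\psi_1,\psi_2\in(1/2,1)$.

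Finally, we show that points of infinite slope exist when $c$ is large, and that the conjecture fails for arbitrary graphs. We do not determine the stabilization time at the points of infinite slope, or whether $p=1/2$ is one of them.

## 1 Introduction

People revise their opinions after hearing those of their contacts. Two basic questions about such a process are which opinion prevails and how long the revisions go on. Since most people have few contacts compared with the size of the population, networks of constant average degree are a natural setting for both questions.

In the *majority model*, every node of a graph $G=(V,E)$ is black or white. In each round all nodes take the color held by most of their neighbors, keeping their own color in a tie. In the *$(\psi_1,\psi_2)$-majority model*, a black node switches when at least a $\psi_1$ fraction of its neighbors are white, and a white node switches when at least a $\psi_2$ fraction are black. Isolated nodes never switch. On a finite graph both processes reach a cycle of length one or two. The number of rounds this takes is the *stabilization time* $T$.

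We always start from a random coloring in which each node is black independently with probability $p\in(0,1)$. The worst-case bound is $T=O(|E|)$, but simulations from a random coloring end far sooner. Out and Zehmakan [14] describe a poly-logarithmic bound on $\mathbb E[T]$ as widely believed, and prove a logarithmic bound for cycles. They also observe that the running time peaks at the values of $p$ where the outcome changes abruptly.

On the Erdős–Rényi graph $\mathcal G_{n,c/n}$, any fixed number of rounds can be computed on a random tree. The difficulty lies in the later rounds. Few nodes are still active by then, but they might keep a long chain of changes going or set off a global cascade.

### 1.1 Our contribution

Fix $c>0$ and either the majority model or the $(\psi_1,\psi_2)$-majority model with $\psi_1,\psi_2\in(1/2,1)$. On the Poisson Galton–Watson tree of mean $c$, let $f_0(p)$ and $f_1(p)$ be the probabilities that the root is eventually black in even and in odd rounds, respectively. Put $f=(f_0+f_1)/2$. We call $p$ *critical* if
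$$\lim_{p'\to p}\frac{f(p')-f(p)}{p'-p}=+\infty .$$
Since $f$ is non-decreasing, the critical densities have Lebesgue measure zero.

**Question 1.** *How long does the process last on a sparse random graph?*

**Contribution 1.** For every non-critical $p$, the stabilization time on $\mathcal G_{n,c/n}$ is $\Theta(\log n)$, both asymptotically almost surely (a.a.s.) and in expectation. The bound is uniform in a neighborhood of $p$ (Theorem 2). Thus super-logarithmic stabilization is possible only where $f$ has infinite slope. We do not need $c$ to be large or small, or the initial coloring to be strongly biased.

**Question 2.** *What is the final fraction of black nodes?*

**Contribution 2.** Wherever $f$ is continuous, and so for all but countably many $p$, the final black fractions on $\mathcal G_{n,c/n}$ in even and odd rounds converge to $f_0(p)$ and $f_1(p)$ (Corollary 1). For large $c$ the function $f$ has a jump, and the process slows down near it (Theorem 3).

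**Question 3.** *Does a poly-logarithmic bound hold on every graph?*

**Contribution 3.** It does not. There are $n$-node graphs with $O(n)$ edges on which the majority model has $\mathbb E[T]=\Theta(n)$ for every fixed $p\in(0,1)$ (Theorem 4).

### 1.2 Preliminaries

**Graph definitions.** We write $N(v)$ and $d(v)$ for the neighborhood and degree of $v$, and $\Delta$ for the maximum degree. The volume of a node set is $\operatorname{vol}(S)=\sum_{v\in S}d(v)$. Logarithms are natural.

**Models.** Encode black as $+1$ and white as $-1$, and let $\mathcal C_t$ be the coloring after $t$ rounds. For a node of degree $d\ge1$ there are integers $1\le\beta\le\alpha\le d$ with the following property. If the node is white, it turns black exactly when it has at least $\alpha$ black neighbors. If it is black, it stays black exactly when it has at least $\beta$ black neighbors. Hence
$$\mathcal C_{t+1}(v)=\operatorname{sgn}\varphi_v(\mathcal C_t),\qquad \varphi_v(x)=\sum_{u\in N(v)}x(u)+a_vx(v)+b_v,$$
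where $a_v=\alpha-\beta$ and $b_v=d+1-\alpha-\beta$. The number $\varphi_v(x)$ is an odd integer and is non-decreasing in $x$. Also $0\le a_v\le d$ and $|b_v|\le d$.

Let $\psi=\max(\psi_1,\psi_2)$, or $\psi=2/3$ in the majority model. A non-isolated node always takes a color held by at least a $\psi$ fraction of its neighbors. Fix an integer $r\ge2$ with $r/(r+1)\ge\psi$.

**States and moves.** The *state* $Z_t(v)=(Z_t^0(v),Z_t^1(v))$ lists the colors of $v$ in the even and the odd member of $\{t,t+1\}$. *Step* $t$ leads from $Z_t$ to $Z_{t+1}$. For $i\equiv t\pmod 2$, it replaces every $Z^i(v)$ by $\operatorname{sgn}\varphi_v(Z^{1-i})$.

A node *moves* in step $t$ if its state changes, that is, if $\mathcal C_{t+2}(v)\ne\mathcal C_t(v)$. It *settles* if it moves finitely often, and then it has a limit state $Z_\infty(v)$. An assignment $z$ of states is *stable at $v$* if $z^i(v)=\operatorname{sgn}\varphi_v(z^{1-i})$ for both $i$. States are compared coordinatewise.

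We use the potential of Goles and Olivos [9] in a form that tolerates some arbitrary outside neighbors.

**Lemma 1.** *Let $S$ be a finite set of non-isolated nodes. Mark some edges leaving $S$, at most one at each node of $S$. Suppose that the outer endpoint $u$ of every unmarked edge leaving $S$ has $Z_t(u)=y(u)$ for all $t\ge t_0$.*

*Then there is a function $\Phi$ of the states on $S$, determined by the graph, the marks and $y$, with $|\Phi|\le5\operatorname{vol}(S)$ and the following property. For $t\ge t_0$, the increment $\Phi(Z_{t+1})-\Phi(Z_t)$ is at least twice the number of nodes of $S$ that move in step $t$ and have no marked edge.*

*If no edge is marked, then no node of $S$ moves in a step $t\ge t_0+5\operatorname{vol}(S)$.*

*Proof.* Put $z=y$ outside $S$. With the first sum running over the unmarked edges that meet $S$, define
$$\Phi(z)=\sum_{\{u,v\}}\big(z^0(u)z^1(v)+z^1(u)z^0(v)\big)+\sum_{v\in S}\big(a_vz^0(v)z^1(v)+b_vz^0(v)+b_vz^1(v)\big).$$
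The bound on $|\Phi|$ is immediate. For fixed $z^{1-i}$, the function is affine in $z^i$.

If $v$ has no marked edge, the coefficient of $z^i(v)$ is $\varphi_v(z^{1-i})$, so a move of $v$ gains at least $2$. Otherwise the coefficient differs from this odd integer by one. It is then zero or of the same sign, so a move of $v$ loses nothing.

Without marks there are therefore at most $5\operatorname{vol}(S)$ moves in $S$ from step $t_0$ on. A node can move in step $t+1$ only if it or a neighbor moved in step $t$. So these moves occupy consecutive steps starting at $t_0$. ∎

In particular, a finite graph sees at most $10|E|$ moves, and $T\le10|E|$.

### 1.3 Prior Works

**Worst-case bounds.** The period is at most two by [9]. Poljak and Turzík [16] proved $T=O(|E|)$, which is tight up to logarithmic factors [7]. Papp and Wattenhofer [15] obtained quadratic lower bounds from a random coloring when an adversary updates one node at a time. Theorem 4 shares their idea of using auxiliary nodes to overwrite the random coloring.

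**Growing degrees and strong bias.** Fast convergence is known on expanders with a sufficient initial bias, and on random graphs above the connectivity threshold with a biased start [13, 18]. For $p=1/2$, a line of work [3, 6, 5] led to the theorem of Goel and Sah [8], which gives unanimity in boundedly many rounds when the average degree is at least $n^\epsilon$.

**Constant degrees.** The closest result is due to Benjamini, Chan, O'Donnell, Tamuz and Tan [3]. They prove that nodes settle on unimodular networks of finite expected degree. They deduce that on $\mathcal G_{n,c/n}$ there is a fixed step in which at most $\epsilon n$ nodes move. This does not control the later rounds, and we know of no earlier sublinear bound on $T$ for general $c$ and typical $p$.

Kanoria and Montanari [12] study regular trees by prescribing the trajectory of a neighbor, a device we also use. Finite trees are treated in [4]. Behrens, Hudcová and Zdeborová [2] report numerically that transients on random regular graphs are logarithmic and lengthen near phase transitions.

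**Techniques.** We borrow three ideas from percolation: Russo's formula [17], Hammersley's passage from finite mean cluster size to exponential decay [11], and the Aizenman–Lebowitz argument that a large cluster is preceded by one of intermediate size [1]. The entropy argument in Appendix A was suggested by the link between maximal entropy and recurrence in countable Markov shifts [10].

## 2 Random Initial Coloring on the Tree

**Trees and chains.** Let $\mathbb T$ be the randomly colored Poisson Galton–Watson tree of mean $c$, with root $o$ and law $\mu$. It is the local limit in probability of the colored graph $\mathcal G_{n,c/n}$.

Given colored trees $\omega_1,\dots,\omega_\ell$ with roots $v_1,\dots,v_\ell$, the *chain* $\omega_1\cdots\omega_\ell$ is obtained by joining consecutive roots. We use the standard many-to-one identity, which is the Poisson Mecke formula applied $\ell-1$ times. For independent $\omega_i\sim\mu$ and every isomorphism-invariant $F\ge0$,
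$$\mathbb E\sum_{u\text{ at depth }\ell-1}F(\mathbb T,o,u)=c^{\ell-1}\,\mathbb E\,F(\omega_1\cdots\omega_\ell,v_1,v_\ell).\tag{1}$$

The expected number of moves in $\mathcal G_{n,c/n}$ is at most $5cn$. By local convergence, $o$ makes at most $5c$ moves in expectation, so it settles almost surely (cf. [3]). By (1), $v_1$ settles almost surely in a random chain. By reflection so does $v_\ell$, and by (1) again all nodes of $\mathbb T$ settle. One more use of (1) gives the same for all nodes of a random chain. In particular, $f_i(p)=\Pr[Z^i_\infty(o)=+1]$ is well defined.

**Controlled neighbors.** A *trajectory* is a sequence of colors. We write $[\sigma\,|\,\omega_1\cdots\omega_\ell\,|\,\tau]$ for the chain in which $v_1$ has an extra neighbor forced to follow $\sigma$, and $v_\ell$ has one forced to follow $\tau$. Either control may be absent. The constant trajectories are denoted by $+$ and $-$.

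Two facts follow by induction on time.

* *Monotonicity.* Raising the initial colors or the controls cannot lower any trajectory.
* *Cutting and gluing.* Split a tree at an edge $\{u,v\}$. Then $u$ and $v$ follow $\sigma$ and $\tau$ in the whole tree if and only if $u$ follows $\sigma$ in its part under the control $\tau$, and $v$ follows $\tau$ in its part under the control $\sigma$. In that case all other trajectories agree as well.

**Lemma 2.** *For every settling trajectory $\tau=(\tau_0,\tau_1,\dots)$ there is a finite colored tree $\Gamma_\tau$ whose root, when given one extra neighbor, follows $\tau$ whatever that neighbor does.*

*Proof.* If $\tau_{t+2}=\tau_t$ for all $t$, take a root of color $\tau_0$ with $r$ leaves of color $\tau_1$. In every round the leaves copy the root and the root copies the leaves. In general, use induction on the pre-period. Take a root of color $\tau_0$ and attach $r$ copies of $\Gamma_{(\tau_1,\tau_2,\dots)}$. ∎

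Each $\Gamma_\tau$ has positive $\mu$-probability. So a random chain with settling controls behaves like a longer random chain conditioned on an event of positive probability. There are countably many settling trajectories. Hence almost surely all nodes settle under all such controls.

For a tree $\omega$, let $D(\omega)$ be the set of its nodes whose limit states in $[+|\,\omega]$ and $[-|\,\omega]$ differ.

**Lemma 3.** *If $p$ is not critical, then $\mathbb E|D(\mathbb T)|<\infty$.*

*Proof.* Call a node *pivotal* if changing its initial color changes $Z_\infty(o)$, and let $Y$ be the number of pivotal nodes.

By monotonicity, the difference quotient of $f$ can only decrease if we change $p$ to $p'$ just on the nodes of depth at most $j$. Conditionally on the uncolored tree, Russo's formula applies to these finitely many nodes. Fatou's lemma, followed by $j\to\infty$, gives
$$\tfrac12\,\mathbb E Y\le\liminf_{p'\to p}\frac{f(p')-f(p)}{p'-p}<\infty .$$

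A *star* is a non-root node with exactly $r$ children, all of them leaves, taken together with these children. Distinct stars are disjoint. Let $\pi>0$ be the probability that $\mathbb T$ has the shape of a star. Call a star *decisive* if coloring it all black and all white gives different values of $Z_\infty(o)$.

A monochromatic star is $\Gamma_+$ or $\Gamma_-$. By (1), reflection of the chain, and (1) again, the expected number of decisive stars is
$$\sum_{\ell\ge1}c^\ell\pi\,\Pr\big[v_1\text{ has different limits in }[\omega_1\cdots\omega_\ell\,|+]\text{ and }[\omega_1\cdots\omega_\ell\,|-]\big]=c\pi\,\mathbb E|D(\mathbb T)|.$$

Being decisive does not depend on the colors inside the star. Recoloring a decisive star one node at a time shows that at least one of its colorings contains a pivotal node. Therefore
$$\mathbb EY\ge\min(p,1-p)^{r+1}\,c\pi\,\mathbb E|D(\mathbb T)|.\qquad∎$$

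**Chains that transmit influence.** Let $\mathcal E_k$ be the set of words $(\omega_1,\dots,\omega_k)$ for which each of $v_1,\dots,v_k$ has different limit states in $[+|\,\omega_1\cdots\omega_k\,|+]$ and $[-|\,\omega_1\cdots\omega_k\,|-]$. The next theorem is the main step of the paper.

**Theorem 1.** *If $\mathbb E|D(\mathbb T)|<\infty$, then $c^k\mu^k(\mathcal E_k)<1$ for some $k\ge1$.*

The hypothesis concerns one control in a typical environment. The conclusion allows the worst behavior at both ends, so it can be multiplied along a path in the graph. Passing from one to the other is not immediate, because whether a chain transmits a change can depend on the whole history of its far end.

The proof is in Appendix A. If the conclusion fails, there is a stationary infinite transmitting chain whose relative entropy is at most $\log c$ per tree. Lemma 1 forces this chain to settle, so a single history recurs along it with positive density. Cutting at its occurrences then shows that the entropy must exceed $\log c$.

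## 3 Stabilization Time

**Theorem 2.** *Consider the majority model, or the $(\psi_1,\psi_2)$-majority model with $\psi_1,\psi_2\in(1/2,1)$, on $\mathcal G_{n,c/n}$ with $c>0$ fixed. Let $p_0\in(0,1)$ be non-critical. There are an open interval $U\ni p_0$ and constants $C,\gamma>0$ such that the following hold for $p\in U$, with (i) and (ii) uniform in $p$.*

*(i) For every node $v$ and every $t$, $\ \Pr[v\text{ moves in some step}\ge t]\le Ce^{-\gamma t}+n^{-\omega(1)}$.*

*(ii) $T=\Theta(\log n)$ a.a.s., and $\mathbb E[T]=\Theta(\log n)$.*

*(iii) The final black fraction in rounds of parity $i$ converges in probability to $f_i(p)$. Moreover, $f$ is continuous on $U$.*

We will show that the nodes that move after a suitable constant step $s$ form small clusters. Lemma 1 then bounds the lifetime of each cluster.

**Choice of constants.** Work first at $p=p_0$. By Lemma 3 and Theorem 1, we can choose $k$ and $\theta>0$ with $\mu^k(\mathcal E_k)<\theta^k$ and $c\theta<1$. Put $\xi=\max(1,\theta^{-k})$. Choose $\epsilon>0$ so small that $\xi\sqrt\epsilon\le1$ and
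$$\lambda:=c\theta(1+\xi\sqrt\epsilon)^2<1 .$$
Then choose an integer $M\ge2$ with $\Pr[|D(\mathbb T)|\ge M]<\epsilon$.

For an integer $s$ we define two local properties. Depth is measured from the root of a node's own tree.

* For a word $(\omega_1,\dots,\omega_k)$, let $z^\pm$ be the state $Z_s$ in $[\pm|\,\omega_1\cdots\omega_k\,|\pm]$, with equal signs at both ends. The word is *blocking* if $z^+$ and $z^-$ are stable at all nodes of depth at most $M$, and $z^+(v_i)=z^-(v_i)$ for some $i$.
* For a tree $\omega$, let $z^\pm$ be the state $Z_s$ in $[\pm|\,\omega]$. The tree is *absorbing* if $z^+$ and $z^-$ are stable at all nodes of depth at most $M$, and differ at fewer than $M$ of them.

All nodes settle almost surely. So almost every word outside $\mathcal E_k$ is blocking for all large $s$, and almost every tree with $|D|<M$ is absorbing for all large $s$. Fix $s$ such that
$$\mu^k(\text{not blocking})<\theta^k,\qquad\mu(\text{not absorbing})<\epsilon.\tag{2}$$
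Both properties depend only on the trees up to depth $R:=2M+s+2$, so their probabilities are continuous in $p$. Choose an open interval $U\ni p_0$, bounded away from $0$ and $1$, on which (2) holds with a uniform margin.

**Bad trees.** Let $G=\mathcal G_{n,c/n}$, and let $H$ be a tree on at least two nodes of $G$, rooted at $v$. Go through the nodes $u$ of $H$ in depth-first order. From each, grow a breadth-first tree $\omega_u$ of depth $R$ in $G$, adding only nodes that are outside $H$ and not yet used.

An edge of $G$ between two used nodes is *surplus* if it belongs neither to $H$ nor to any $\omega_u$. The nodes of $H$ count as used. A node $u\in H$ is *clean* if no surplus edge meets $\omega_u$. In that case every node of $\omega_u$ of depth less than $R$ has only its neighbors in $\omega_u$, except that $u$ also has its neighbors in $H$.

Call $H$ *bad* if it is a subgraph of $G$ and both of the following hold.

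* For every clean leaf $u\neq v$, the tree $\omega_u$ is not absorbing.
* For every downward path $u_1,\dots,u_k$ of clean non-root nodes, each with exactly one child in $H$, the word $(\omega_{u_1},\dots,\omega_{u_k})$ is not blocking.

**Clusters.** List the moves from step $s$ on in chronological order, ordering those of one step by node label. We may carry them out one at a time, since a step reads one coordinate and writes the other. Let $A_m$ be the set of nodes making one of the first $m$ moves. A *cluster* is a component of $G[A_m]$ for some $m$.

**Lemma 4.** *Let $K\ni v$ be a cluster with $|K|\ge M$. Then $K$ contains a tree $H$ rooted at $v$ such that $|K|\le M\operatorname{vol}(H)$, and $H$ is bad if it has at least two nodes.*

*Proof.* Root a spanning tree of $K$ at $v$. Let $H$ consist of the nodes with at least $M$ descendants, counting the node itself. The rest of $K$ consists of subtrees with at most $M-1$ nodes each, hanging from $H$. Hence
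$$|K|\le|H|+(M-1)\operatorname{vol}(H)\le M\operatorname{vol}(H).$$

Every node of $K$ is within distance $M-1$ of $H$. If $u$ is clean, a node of depth $M$ in $\omega_u$ is at distance $M$ from $H$, because $R\ge 2M$. Such a node is therefore not in $K$.

Suppose that $u_1,\dots,u_k$ is a path as in the definition of a bad tree and that its word is blocking. Let $K'$ be the set of nodes of $K$ of depth less than $M$ in these $k$ trees. By monotonicity and the choice of $R$, the actual state satisfies $z^-\le Z_s\le z^+$ at all nodes of depth at most $M$.

Let $K$ be a component of $G[A_m]$. A neighbor of $K'$ is of one of three kinds:

* a node of $K'$;
* one of the two $H$-neighbors at the ends of the path, whose states lie between the controls $-$ and $+$;
* a node of depth at most $M$ outside $K$, which is not in $A_m$ and so keeps its state during the first $m$ moves.

Since $z^+$ and $z^-$ are stable on $K'$, induction over these $m$ moves shows that the state on $K'$ stays between them. Every node of $K'$ moves, so $z^+\ne z^-$ at every node of $K'$. This includes $u_1,\dots,u_k$, a contradiction.

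For a clean leaf $u\ne v$, apply the same argument to $\omega_u$ alone. Now $K'$ contains all descendants of $u$ in the spanning tree, and there are at least $M$ of them. So $\omega_u$ is not absorbing. ∎

**Lemma 5.** *For large $n$, all $p\in U$ and all $2\le h\le\log^4n$,*
$$\Pr[\Delta\le\log n\text{ and some bad tree with $h$ nodes is rooted at }v]\le\tfrac2c\,\lambda^h .$$

*Proof.* Fix a labeled tree $H$ with $h$ nodes and $L\ge1$ non-root leaves. Its non-root nodes with exactly one child form at most $2L-1$ paths, and there are at most $2L$ other nodes. From these paths we can therefore select disjoint *blocks* of $k$ consecutive nodes, covering $h'\ge h-2kL$ nodes in total. Call the blocks and the $L$ leaves *groups*. The nodes of a group are consecutive in depth-first order.

Condition on $H\subseteq G$ and reveal the trees $\omega_u$ with their colors. Abort if more than $n^{1/3}$ nodes are used. For large $n$ this cannot happen when $\Delta\le\log n$.

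Given any unaborted past, the trees of the next group are within total variation distance $o(1)$ of independent copies of $\mathbb T$ cut at depth $R$, uniformly. By (2), a block is non-blocking with conditional probability at most $\theta^k$. Likewise, a leaf is non-absorbing with conditional probability at most $\epsilon$.

After a completed exploration, the untested pairs of used nodes are edges independently with probability $c/n$. So there are at least $j$ surplus edges with conditional probability at most $(cn^{-1/3})^j$. Each surplus edge affects at most two groups.

Now sum over the set of groups that contain an unclean node. The conditional probability that $H$ is bad and $\Delta\le\log n$ is at most
$$\theta^{h'}\epsilon^L\sum_{j\ge0}\Big(\frac{h}{\min(\theta^k,\epsilon)}\Big)^j\big(cn^{-1/3}\big)^{j/2}\le2\theta^{h'}\epsilon^L\le2\theta^h(\xi\sqrt\epsilon)^{2L}.$$

There are at most $\binom{2h}{2L-1}$ plane rooted trees with $h$ nodes and $L$ leaves, because the contour walk is determined by its $2L-1$ turning points. Each has at most $n^{h-1}$ labelings with root $v$, and each labeling is present with probability $(c/n)^{h-1}$. The required probability is therefore at most
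$$2c^{h-1}\theta^h\sum_{L\ge1}\binom{2h}{2L-1}(\xi\sqrt\epsilon)^{2L-1}\le\tfrac2c\,\lambda^h.\qquad∎$$

**Lemma 6.** *Let $\kappa=6+22c$ and $x>0$. The probability that $v$ lies in a connected set with at most $x/\kappa$ nodes and volume at least $x$ is at most $e^{-x/2}$.*

*Proof.* The expected number of $j$-node subtrees containing $v$ is at most $(4c)^{j-1}$. Given that one is present, its volume is stochastically at most $2j+2\,\mathrm{Bin}(jn,c/n)$. So $\mathbb E e^{\operatorname{vol}}\le e^{(2+7c)j}$. Markov's inequality bounds the probability by
$$e^{-x}\sum_{1\le j\le x/\kappa}e^{(2+11c)j}\le e^{-x/2}.\qquad∎$$

*Proof of Theorem 2.* Let $x\ge2\kappa^2M$. Suppose that $v$ lies in a cluster $K$ with $|K|\le\log^4n$ and $\operatorname{vol}(K)\ge x$. Exclude the events of Lemma 6 for $x$ and for $x/(\kappa M)$. Then $|K|>x/\kappa\ge M$. The tree $H$ of Lemma 4 has volume at least $x/(\kappa M)$, so it has more than $x/(\kappa^2M)\ge2$ nodes and is bad.

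By Lemmas 5 and 6, there are $C_1,\gamma_1>0$ such that for all $x$,
$$\Pr\big[\Delta\le\log n,\text{ and $v$ lies in a cluster $K$ with }|K|\le\log^4n,\ \operatorname{vol}(K)\ge x\big]\le C_1e^{-\gamma_1x}.\tag{3}$$

We have $\Pr[\Delta>\log n]=n^{-\omega(1)}$. When $\Delta\le\log n$, one move adds at most one node and merges at most $\log n$ clusters. So the first cluster with more than $\log^2n$ nodes, if there is one, has at most $1+\log^3n$ nodes. Apply (3) with $x=\log^2n$ and sum over $v$. With probability $1-n^{-\omega(1)}$, every cluster has at most $\log^2n$ nodes.

(i) Suppose that $v$ moves in a step $\ge t\ge s$. Let $K$ be its cluster after all moves. No outside neighbor of $K$ moves from step $s$ on, so Lemma 1 gives $\operatorname{vol}(K)\ge(t-s)/5$. Now (3) proves (i).

(ii) By (i) and a union bound, $\Pr[T>C_2\log n]\le n^{-2}$ for a large constant $C_2$ and large $n$. Since always $T\le5n^2$, both upper bounds follow.

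For the lower bounds, take a component that is a path on $\ell$ nodes whose first edge is its only monochromatic edge. A node of degree one or two switches exactly when all its neighbors oppose it. So the monochromatic initial segment grows by one node per round, and $T\ge\ell-2$.

Let $\ell=\lfloor a\log n\rfloor$ with $a>0$ small. The expected number of such colored components is $ne^{-O(\ell)}\ge\sqrt n$. Distinct components are disjoint. Two disjoint candidates occur together with probability $(1-c/n)^{-\ell^2}=1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, one occurs a.a.s.

(iii) For fixed $t$, the fraction of nodes with $Z_t^i=+1$ converges in probability to $\Pr[Z^i_t(o)=+1]$. By (i), the expected fraction with $Z_t\ne Z_\infty$ is at most $Ce^{-\gamma t}+o(1)$. Letting $t\to\infty$ gives the limit $f_i(p)$.

Local convergence, applied to the steps in $[t,t']$ and followed by $t'\to\infty$, also shows that $o$ moves in a step $\ge t$ with probability at most $Ce^{-\gamma t}$. Thus $f_i$ is the uniform limit on $U$ of the continuous functions $p\mapsto\Pr[Z_t^i(o)=+1]$. ∎

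**Corollary 1.** *For either model and every fixed $c>0$, if $f$ is continuous at $p\in(0,1)$, then the final black fractions on $\mathcal G_{n,c/n}$ in even and odd rounds converge in probability to $f_0(p)$ and $f_1(p)$. This covers all but countably many $p$.*

*Proof.* Both $f_0$ and $f_1$ are non-decreasing, so both are continuous at $p$. Choose non-critical $p_1<p<p_2$ arbitrarily close to $p$. Couple the three initial colorings monotonically and apply Theorem 2(iii) at $p_1$ and $p_2$. ∎

**Critical densities.** The exceptional set in Theorem 2 can be nonempty.

**Theorem 3.** *For either model and all sufficiently large $c$, the function $f$ is discontinuous at some $p^*\in(0,1)$. This density is critical. For every neighborhood $W$ of $p^*$, the quantity $\sup_{p\in W}\Pr[o\text{ moves in some step}\ge t]$ does not tend to zero as $t\to\infty$.*

*Proof.* Put $\delta=(1-\psi)/4$, and let $e(A,B)$ count the adjacent pairs in $A\times B$. For large $c$, the Chernoff bound and a union bound over the $4^n$ pairs of sets give a.a.s.
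$$\big|e(A,B)-c|A||B|/n\big|\le\delta^2cn/3\quad\text{for all }A,B\subseteq V.$$
If $|A|\ge\delta n$ and $|B|\ge(\psi+\delta)n$, it follows that $e(A,B)>\psi\,e(A,V)$. So when the black set $B$ is this large, fewer than $\delta n$ nodes $v$ have at most $\psi d(v)$ black neighbors. All other nodes are black in the next round.

By local convergence, once the probability that $o$ is black exceeds $\psi+\delta$, it is at least $1-\delta$ in all later rounds. Hence $f$ takes no value in $(\psi+\delta,1-\delta)$, and $f(p)\ge1-\delta$ for $p$ near $1$. The same argument for white gives $f(p)\le\delta$ for $p$ near $0$. So $f$ has a jump at some $p^*$, which is critical by Theorem 2(iii).

If the stated supremum tended to zero, $f$ would be a uniform limit of continuous functions on $W$, which is impossible. ∎

**Stabilization on general graphs.** Some assumption on the graph is necessary for a poly-logarithmic bound.

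**Theorem 4.** *There are arbitrarily large connected $n$-node graphs with $O(n)$ edges on which the majority model has $\mathbb E[T]=\Theta(n)$ for every fixed $p\in(0,1)$.*

*Proof.* Let $\ell$ be odd. Take six hubs $x_1,x_2,w_1,w_2,y_1,y_2$ and a path $x_1,u_1,\dots,u_\ell,w_2$. A *helper* of a node is a new node adjacent to it and to $x_1,x_2$. Complete the graph as follows.

1. Join each $u_i$ with odd $i$ to $y_1,y_2,w_1$.
2. Give each $u_i$ with even $i$ one helper.
3. Give each $y_j$ one more helper than it has neighbors on the path.
4. Give each of $x_1,x_2,w_1,w_2$ one more pendant leaf than its degree so far.

The graph has $\Theta(\ell)$ nodes and edges. With probability $p^2(1-p)^4$, the hubs $x_1,x_2$ start black and the other four start white. Assume this happens.

Because of their leaves, $x_1,x_2,w_1,w_2$ have their initial colors in all even rounds. So all helpers are black in all odd rounds, and $y_1,y_2$ are black in rounds $2,4,\dots$.

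Every odd-indexed $u_i$ is white in round $1$, since three of its five neighbors start white. Every even-indexed $u_i$ is then white in round $2$. For $t\ge3$ with $t\equiv i\pmod2$, the node $u_i$ is black in round $t$ exactly when one of its two path neighbors is black in round $t-1$.

By induction, among the rounds $t\ge1$ with $t\equiv i\pmod 2$, the node $u_i$ is first black in round $i+2$. Thus $\mathcal C_\ell(u_\ell)\ne\mathcal C_{\ell+2}(u_\ell)$ and $T>\ell$. The upper bound is $T\le10|E|$. ∎

## 4 Conclusion

On Erdős–Rényi graphs of any fixed average degree, both models stabilize in $\Theta(\log n)$ rounds unless the outcome on the tree has infinite slope in $p$. For these graphs this proves the poly-logarithmic conjecture at almost every density, and it confines slow stabilization to phase transitions, as the experiments in [14] suggested. For arbitrary graphs the conjecture is false.

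Our constants are not explicit, and we do not determine the stabilization time at critical densities. We also do not decide whether $p=1/2$ is critical. In the majority model $f_0(1/2)=f_1(1/2)=1/2$ by symmetry. So, by Corollary 1, the conjecture of [3] that the two colors end up balanced for a fixed $c$ would follow from the continuity of $f$ at $1/2$.

The proof uses both the local tree structure and the presence of finite pendant trees. It does not cover random regular or hyperbolic random graphs.

## Appendix A: Proof of Theorem 1

Assume that $\mathbb E|D(\mathbb T)|<\infty$. A *branch* of a tree is the subtree rooted at a child of its root. Call a sequence $(\omega_i)_{i\in\mathbb Z}$ *admissible* if both of the following hold.

* For every branch $\omega'$ of every $\omega_i$, all nodes settle in $[+|\,\omega']$ and $[-|\,\omega']$, and $D(\omega')$ is finite.
* All nodes settle in $[\sigma\,|\,\omega_i\cdots\omega_j\,|\,\tau]$, for all $i\le j$ and all settling $\sigma,\tau$.

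These are countably many conditions. Each involves finitely many trees and holds almost surely when those trees are independent with law $\mu$.

For an admissible sequence, let $S_i$ consist of $v_{i-1},v_i,v_{i+1}$ together with the sets $D(\omega')$ of all branches $\omega'$ of $\omega_{i-1},\omega_i,\omega_{i+1}$. This set is finite.

**Lemma A.1.** *For an admissible sequence and an index $i$, there are $t_0$ and a bounded function $\Phi$ of the states on $S_i$ with the following property. For arbitrary trajectories $\sigma,\tau$, in the system $[\sigma\,|\,\omega_{i-1}\omega_i\omega_{i+1}\,|\,\tau]$, the sequence $\Phi(Z_t)$ is non-decreasing for $t\ge t_0$. It gains at least $2$ in every step $t\ge t_0$ in which a node of $S_i\setminus\{v_{i-1},v_{i+1}\}$ moves.*

*Proof.* Mark the two control edges. Every other edge leaving $S_i$ ends at a node $u$ of some branch $\omega'$, with $u\notin D(\omega')$. The trajectory of $u$ lies between its trajectories in $[-|\,\omega']$ and $[+|\,\omega']$, which have the same limit state. There are finitely many such $u$. So they all hold these limit states from some time $t_0$ on, and $t_0$ does not depend on $\sigma,\tau$. Apply Lemma 1. ∎

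Suppose, for a contradiction, that $\mu^k(\mathcal E_k)\ge c^{-k}$ for all $k$. In particular, $c\ge1$. We write $\mathrm{KL}$ for relative entropy.

**Step 1: a stationary transmitting chain.** We construct a stationary law $\nu$ on bi-infinite sequences of trees. Its marginals $\nu_k$ on $k$ consecutive trees will satisfy
$$\nu_k(\mathcal E_k)=1,\qquad\mathrm{KL}(\nu_k\,\|\,\mu^k)\le k\log c\qquad\text{for all }k.\tag{4}$$

Let $Q_N$ be $\mu^N$ conditioned on $\mathcal E_N$. Then $\mathrm{KL}(Q_N\|\mu^N)\le N\log c$. Let $Q_{N,k}$ be the average of the marginals of $Q_N$ on its $N-k+1$ windows of length $k$. By monotonicity, a word in $\mathcal E_N$ has all these windows in $\mathcal E_k$, up to a null set. So $Q_{N,k}(\mathcal E_k)=1$.

Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. The windows split into $k$ families of disjoint windows. Together with convexity, this gives
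$$\mathrm{KL}(Q_{N,k}\,\|\,\mu^k)\le\frac{kN\log c}{N-k+1}.$$

For each $k$, the densities of $Q_{N,k}$ are therefore uniformly integrable. By the Dunford–Pettis theorem and a diagonal argument, they converge weakly in $L^1(\mu^k)$, for all $k$, along a common subsequence. The limits $\nu_k$ satisfy (4), because relative entropy is weakly lower semicontinuous.

Deleting the first or the last coordinate of $Q_{N,k+1}$ gives a law within total variation distance $O(1/N)$ of $Q_{N,k}$. So the $\nu_k$ are the marginals of a stationary law $\nu$. Since $\nu_k\ll\mu^k$, the sequence is $\nu$-almost surely admissible.

**Step 2: checkpoints.** Call two nodes *$\rho$-close* if the path between them has at most $\rho$ nodes, each of degree at most $\rho$. Control edges count towards degrees.

For a settling trajectory $\tau$ and an integer $\rho\ge1$, define $\mathcal F_\ell(\tau,\rho)$ as the set of words $(\omega_1,\dots,\omega_\ell)$ for which
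$$[+|\,\omega_1\cdots\omega_\ell\,|\,\tau]\quad\text{and}\quad[-|\,\omega_1\cdots\omega_\ell\,|\,\tau]$$
have different limit states at some node that is $\rho$-close to $v_\ell$.

A position $j$ is a *$(\tau,\rho)$-checkpoint* if $(\omega_{j-\ell+1},\dots,\omega_j)\in\mathcal F_\ell(\tau,\rho)$ for every $\ell\ge3$. *Mirrored* checkpoints are defined with left and right exchanged.

*Claim.* For $\nu$-almost every sequence, there are $\tau,\rho$ such that $0$ is a $(\tau,\rho)$-checkpoint or $1$ is a mirrored one.

To prove this, fix an admissible sequence each of whose windows lies in the corresponding set $\mathcal E_k$. Run the process on the bi-infinite chain without controls, and call this the *free* system. By Lemma A.1, every $v_i$ settles in it, and so does every node of every $S_i$. Let $\sigma^{(i)}$ be the free trajectory of $v_i$.

For $N\ge3$, consider the four systems
$$[\pm|\,\omega_{-N}\cdots\omega_0\,|\,\sigma^{(1)}],\qquad[\sigma^{(0)}|\,\omega_1\cdots\omega_N\,|\pm].$$
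Suppose that $v_0$ follows $\sigma^{(0)}$ in the first two and $v_1$ follows $\sigma^{(1)}$ in the last two. By gluing, $v_0$ then follows $\sigma^{(0)}$ in both $[+|\,\omega_{-N}\cdots\omega_N\,|+]$ and $[-|\,\omega_{-N}\cdots\omega_N\,|-]$. This contradicts $\mathcal E_{2N+1}$.

So one of the four systems deviates in this sense for infinitely many $N$. Assume that it is one of the first two, and call it the *forced* system. The other case is the mirror image.

Take $S=S_{-1}$, with $\Phi$ and $t_0$ from Lemma A.1. Choose $t_1\ge t_0$ such that no node of $S$ moves in the free system from step $t_1$ on. Influence travels one edge per round. So for large $N$, the forced and free systems have the same states $Z_0,\dots,Z_{t_1}$ on $S$.

Fix such an $N$ for which $v_0$ deviates. Then $v_{-1}$ must deviate too, since otherwise $\omega_0$ would receive the same two inputs in both systems. Therefore $v_{-1}$ moves in the forced system in some step $\ge t_1$.

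By Lemma A.1, the limit of $\Phi$ in the forced system exceeds $\Phi(Z_{t_1})$, which is its limit in the free system. Hence the two limit states differ somewhere on $S$.

The free system lies between $[-|\,\omega_{-N}\cdots\omega_0\,|\,\sigma^{(1)}]$ and $[+|\,\omega_{-N}\cdots\omega_0\,|\,\sigma^{(1)}]$. So these two systems also have different limits on $S$. This holds for arbitrarily large $N$, and hence, by monotonicity, for every $N\ge2$. Since $S$ is finite, all its nodes are $\rho$-close to $v_0$ for some $\rho$. Thus $0$ is a $(\sigma^{(1)},\rho)$-checkpoint, which proves the claim.

There are countably many pairs $(\tau,\rho)$. By the ergodic theorem, almost every sequence that belongs to an event returns to it under the shift with positive asymptotic frequency. So for $\nu$-almost every sequence, there are $\tau,\rho$ such that the $(\tau,\rho)$-checkpoints, or the mirrored ones, have positive density in $\mathbb N$.

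**Step 3: many checkpoints are unlikely under $\mu$.** Fix $\tau,\rho$ and write $\mathcal F_\ell=\mathcal F_\ell(\tau,\rho)$. Let $\pi_\tau>0$ be the probability that $\mathbb T$ is isomorphic to $\Gamma_\tau$.

Apply (1) to chains of $\ell+1$ trees whose last tree is $\Gamma_\tau$. This shows that $\pi_\tau\sum_\ell c^\ell\mu^\ell(\mathcal F_\ell)$ is at most the expected number of non-root nodes of $\mathbb T$ whose parent is $\rho$-close to a node of $D(\mathbb T)$. At most $\rho^\rho$ nodes are $\rho$-close to a given node, and each of them has at most $\rho$ children. Hence
$$\sum_{\ell\ge1}c^\ell\mu^\ell(\mathcal F_\ell)\le\pi_\tau^{-1}\rho^{\rho+1}\,\mathbb E|D(\mathbb T)|<\infty .$$
Choose $\ell_0\ge3$ such that the terms with $\ell\ge\ell_0$ sum to at most $1/2$.

For rational $\eta>0$, choose $\zeta\in(0,1)$ with $c^\zeta\le2^{\eta/2}$. Let $\mathcal A_N$ be the set of words of length $N$ that admit indices $0=j_0<j_1<\dots<j_m\le N$ such that:

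* $m\ge\eta N$ and $j_m\ge(1-\zeta)N$;
* every piece $(\omega_{j_{i-1}+1},\dots,\omega_{j_i})$ has length $\ell_i\ge\ell_0$ and lies in $\mathcal F_{\ell_i}$.

The pieces are independent under $\mu^N$, and $c^{-j_m}\le c^{-(1-\zeta)N}$. A union bound over the indices gives
$$\mu^N(\mathcal A_N)\le c^{-(1-\zeta)N}\sum_{m\ge\eta N}\Big(\sum_{\ell\ge\ell_0}c^\ell\mu^\ell(\mathcal F_\ell)\Big)^m\le2\,c^{-N}\,2^{-\eta N/2}.\tag{5}$$

Suppose that the $(\tau,\rho)$-checkpoints of a sequence have density greater than $\eta\ell_0$. Taking every $\ell_0$-th checkpoint in $[1,N]$ shows that $(\omega_1,\dots,\omega_N)\in\mathcal A_N$ for all large $N$. For mirrored checkpoints, select from the right end of $[1,N]$ and use the mirror image of $\mathcal A_N$, which also satisfies (5).

**Step 4: the contradiction.** Let $g_N=d\nu_N/d\mu^N$, evaluated at $(\omega_1,\dots,\omega_N)$. By (5),
$$\nu_N\big(\mathcal A_N\cap\{g_N\le c^N2^{\eta N/4}\}\big)\le2\cdot2^{-\eta N/4},$$
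which is summable in $N$. Apply the Borel–Cantelli lemma for each of the countably many choices of $\tau$, $\rho$, $\eta$ and orientation. With Steps 2 and 3, this yields
$$\liminf_{N\to\infty}\frac1N\log g_N>\log c\qquad\nu\text{-almost surely}.$$

The negative part of $\log g_N$ has $\nu$-expectation at most $1/e$, since $-x\log x\le1/e$. Fatou's lemma, applied to the positive part, now gives
$$\liminf_{N\to\infty}\frac1N\,\mathrm{KL}(\nu_N\,\|\,\mu^N)=\liminf_{N\to\infty}\frac1N\,\mathbb E_\nu[\log g_N]>\log c .$$
This contradicts (4) and proves Theorem 1. ∎
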